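# Principal components of the error set of a Prony system with near-colliding nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a spike train whose $d$ nodes form a cluster of size $h\ll1$, and let its first $2d$ moments be known up to an error $\epsilon$. Akinshin, Goldman and Yomdin showed that, after normalization, the signals compatible with these data fill a curved box with sides $\tau,\tau h,\dots,\tau h^{2d-1}$, where $\tau=\epsilon h^{1-2d}$.

We determine the principal components of this set in the linear sense: its Kolmogorov widths, and the eigenvalues of the covariance matrix of the solution under random noise. For a generic cluster, the first $2d-1$ widths are of the order of the $2d-1$ largest among the numbers $\tau^nh^k$, $n\ge1$, $k\ge0$, each pair $(n,k)$ being counted once. The proof rests on an exact series for the solution of the perturbed Prony system.

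We deduce that the error set has a universal limit shape. We also show that first order error analysis describes it correctly only up to $\epsilon\asymp h^{4d-3}$, although the cluster is resolved up to $\epsilon\asymp h^{2d-1}$.

## 1. Introduction

When the nodes of a spike train nearly collide, the errors in its reconstructed parameters are large and strongly dependent. In [2] this dependence is described by a chain of algebraic varieties, the Prony varieties, which are called there the "principal components" of the error set.

These varieties are curved, whereas covariance matrices and confidence ellipsoids record only linear structure. The aim of this paper is to answer the following question. *What are the principal components of the error set in the usual, linear sense?* Equivalently, how accurately do the data determine each linear combination of the nodes and amplitudes?

### 1.1. Setting of the problem

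Let $d\ge2$. We write $\mathcal P_d\subset\mathbb R^{2d}$ for the set of signals
$$F=\sum_{j=1}^d a_j\delta(x-x_j),\qquad a_j\in\mathbb R\setminus\{0\},\quad x_1<\dots<x_d,$$
identified with their parameters $(a,x)$. The projections to the amplitudes and to the nodes are $\pi_a$ and $\pi_x$. The moments are $m_l(F)=\sum_j a_jx_j^l$, and the *error set* is
$$E_\epsilon(F)=\{\tilde F\in\mathcal P_d:\ |m_l(\tilde F)-m_l(F)|\le\epsilon,\ \ l=0,\dots,2d-1\}.$$

**Definition 1.1.** The $i$-th *width* of a compact set $K\subset\mathbb R^D$, $1\le i\le D$, is
$$\sigma_i(K)=\inf_V\ \max_{p\in K}\operatorname{dist}(p,V),$$
where $V$ runs over the affine subspaces of dimension $i-1$.

For a linear functional $\ell$ put $\operatorname{osc}_K\ell=\max_K\ell-\min_K\ell$. Up to a factor of $2$, the width $\sigma_i(K)$ equals
$$\min_{\operatorname{codim}U=i-1}\ \ \max_{\ell\in U,\ |\ell|=1}\operatorname{osc}_K\ell ,\tag{1.1}$$
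where $U$ runs over subspaces of functionals. All signals in $E_\epsilon(F)$ are compatible with the same data. Hence, on these data, no method can guarantee the value of $\ell$ with an error below half of its oscillation.

### 1.2. Normalization

Fix a center $\kappa\in\mathbb R$ and a *model signal* $G=(a,x)\in\mathcal P_d$ with $|x_j|\le1$. From now on $F$ is the signal with amplitudes $a_j$ and nodes $\kappa+hx_j$. As in [2], we apply the map $y\mapsto(y-\kappa)/h$ to the nodes of all signals. It takes $F$ to $G$, and $E_\epsilon(F)$ to the *normalized error set* $\bar E$. Put
$$\tau=\epsilon h^{-(2d-1)}.$$

*Throughout the paper, $h$ and $\tau$ are positive and smaller than a constant depending on $G$ and $\kappa$. No relation between them is assumed.* The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $G$ and $\kappa$.

For a normalized signal $\tilde G$ define $\xi=(\xi_0,\dots,\xi_{2d-1})$ by
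$$m_{2d-1-k}(\tilde G)-m_{2d-1-k}(G)=\tau h^k\xi_k .\tag{1.2}$$
By the binomial formula,
$$\xi_{2d-1-l}=\epsilon^{-1}\sum_{i\le l}\binom li(-\kappa)^{l-i}\big(m_i(\tilde F)-m_i(F)\big).$$
Thus $\tilde G\in\bar E$ if and only if $\xi$ lies in a parallelepiped $\Xi$ which depends only on $d$ and $\kappa$. For $\kappa=0$ it is the cube $[-1,1]^{2d}$. By *random noise* we mean moment errors distributed uniformly in $[-\epsilon,\epsilon]^{2d}$. Then $\xi$ is uniform in $\Xi$.

### 1.3. Sketch of the main results

A *cell* is a pair of integers $(n,k)$ with $n\ge1$ and $k\ge0$. Its *weight* is $\tau^nh^k$. Let $s_1\ge s_2\ge\dots$ be the weights of all the cells, in decreasing order.

1. *The reconstruction error is an explicit series $\sum c_{n,k}v_{n,k}$, with one fixed vector $v_{n,k}$ for each cell and coefficients of size $\tau^nh^k$ (Theorem 4.3). For every $G$, a greedy selection among these vectors gives the orders of all the widths and covariance eigenvalues (Theorem 5.2).*

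2. *For $G$ outside an algebraic hypersurface,*
$$\sigma_i(\bar E)\asymp s_i\quad(i\le 2d-1),\qquad \sigma_{2d}(\bar E)\asymp\epsilon .$$
*Analogous statements hold for the nodes alone and for the amplitudes alone (Theorems 6.2 and 6.3).*

3. *For these $G$, after a linear rescaling, the error set converges to a limit which does not depend on $G$ (Theorem 6.4).*

4. *For these $G$, the first order prediction of the error set has to be enlarged by a factor of order $\max(1,\epsilon h^{-(4d-3)})$ in order to contain the true one (Theorem 3.1).*

For example, let $\epsilon=h^{2d}$, so that $\tau=h$. The sides of the curved box of [2] are $h,h^2,h^3,h^4,\dots$, while the first $2d-1$ widths follow the sequence
$$h,\ \ h^2,h^2,\ \ h^3,h^3,h^3,\ \ h^4,h^4,h^4,h^4,\ \dots$$
The Taylor series of the solution has as many monomials of size $h^e$ as there are partitions of $e$, yet they produce at most $e$ new directions.

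More generally, let $\tau=h^\theta$. Counting lattice points in a triangle gives $s_i=h^{\sqrt{2\theta i}+O_\theta(1)}$, whereas linearization predicts $h^{\theta+i-1}$.

### 1.4. Organization of the text

Section 2 discusses earlier work and the extension to Fourier data and to several clusters. Section 3 presents the application to first order error analysis. In Section 4 we invert the Prony mapping. Section 5 treats arbitrary clusters, and Section 6 generic ones. The Appendix proves the extension stated in Section 2.

## 2. Related work and discussion

### 2.1. Accuracy of clustered reconstruction

The closest work is [2]. Let $S_q(G)$ be the Prony variety, on which $m_0,\dots,m_q$ keep their values at $G$. It is proved in [2] that $\bar E$ lies within $O(\epsilon h^{-q})$ of $S_q(G)$, and that its diameter is of order $\tau$. The proof uses the bi-Lipschitz equivalence of the moment coordinates and the coordinates $(a,x)$. Such an equivalence preserves the order of $\sigma_1$, but not that of the other widths.

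Sharp rates for individual nodes and amplitudes were later obtained for Fourier data in [4], for Prony's algorithm in [9], and in a Bayesian setting with complex amplitudes in [12]. First order analysis is carried out in [5, 10], and all the singular values of clustered Vandermonde matrices are determined in [3]. These results concern either single parameters or the linearized problem.

It is well known that curvature can invalidate linearized confidence regions. This is the parameter-effects curvature of Bates and Watts [7]. Transtrum, Machta and Sethna [11] found it to be dominant in "sloppy" models, including sums of exponentials. We know of no earlier determination of the resulting spectrum, or of the noise level at which it departs from the linear one.

Two of our tools are classical. Lemma 4.2 is a variant of the linear-fractional parametrization in the truncated moment problem [1]. On the Prony curve $S_{2d-2}(G)$ it gives the pencil of node polynomials described in [8], where it is shown that Prony varieties are affine in the coefficients of the node polynomial. The contour argument in Theorem 4.3 is the usual proof of the Lagrange inversion formula.

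### 2.2. Fourier measurements and several clusters

It is explained in [2, Section 2] that the Fourier and moment error sets are comparable, and that separated clusters behave independently. This allows us to transfer our results.

**Corollary 2.1.** *Fix disjoint compact intervals $I_1,\dots,I_S$. Let $F=\sum_sF_s$, where $F_s$ is a cluster as in Section 1.2, with $d_s$ nodes, size $h_s$, and center in the interior of $I_s$. Assume that all $h_s$ and $\epsilon h_s^{1-2d_s}$ are small.*

*Let $\mathcal E$ consist of the signals with $d_s$ nodes in each $I_s$ whose Fourier transform differs from that of $F$ by at most $\epsilon$ on $[-1,1]$. Normalize each cluster separately. Then the widths of $\mathcal E$ are, up to constants, the widths of all the normalized sets $E_\epsilon(F_s)$, merged in decreasing order.*

Here the constants also depend on the intervals. A bandwidth $\Omega$ is reduced to $1$ by rescaling, which replaces $h_s$ by $\Omega h_s$. The proof is given in the Appendix.

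## 3. The range of validity of first order analysis

First order analysis replaces the solution map $\xi\mapsto\tilde G-G$ by its differential $L$ at $\xi=0$. It thus replaces $\bar E-G$ by the parallelepiped $L\Xi$. Up to constants, $L\Xi$ is the normalized Cramér–Rao ellipsoid for independent Gaussian moment errors of variance $\epsilon^2$.

Let $\Lambda$ be the least $t$ for which $\bar E-G\subset t\,L\Xi$. Let $\Lambda_x$ be the same quantity for the projections of the two sets to the nodes. Generic signals are defined in Section 6.

**Theorem 3.1.** *For generic $G$,*
$$\Lambda\asymp\max\big(1,\ \epsilon h^{-(4d-3)}\big),\qquad \Lambda_x\asymp\max\big(1,\ \epsilon h^{-(3d-2)}\big).$$
*The upper bounds hold for every $G$.*

*Moreover, let $G$ be generic, and let $h,\tau\to0$ with $\epsilon h^{-(4d-3)}\to\infty$. Then, for random noise and each fixed $t$, the probability that $\tilde G-G\in t\,L\Xi$ tends to zero.*

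The proof is in Section 6.3. In the range $h^{4d-3}\ll\epsilon\ll h^{2d-1}$ the cluster is well resolved, and linearization gives the correct size of the total error. Nevertheless, almost all reconstructions fall outside the predicted ellipsoid.

The mechanism is visible for $d=2$ and $(m_0,m_1,m_2)=(1,0,1)$. The Prony curve projects to the hyperbola $x_1x_2=-1$, and $\pi_x\bar E$ is a strip along it, of length about $\tau$ and thickness about $\tau h$. The arc deviates from its chord by about $\tau^2$. This exceeds the thickness when $\epsilon\gg h^4=h^{3d-2}$.

**Remark 3.2.** The loss disappears in other coordinates. Write $\sum_j\tilde a_j/(z-\tilde x_j)=\tilde P/\tilde Q$ with $\tilde Q$ monic. The numbers $\beta_k$ of Lemma 4.2 are affine coordinates on the space of pairs $(\tilde P,\tilde Q)$, and $\beta_k=\tau h^k(\xi_k+O(h))$. So for the coefficients of $\tilde P$ and $\tilde Q$, first order analysis is correct up to constants for all small $\tau$.

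## 4. Inversion of the Prony mapping

### 4.1. The vectors $v_{n,k}$

Put
$$Q(z)=\prod_j(z-x_j),\qquad R(z)=\frac{P(z)}{Q(z)}=\sum_j\frac{a_j}{z-x_j}=\sum_{l\ge0}\frac{m_l(G)}{z^{l+1}},$$
$$w_j=\frac1{a_jQ'(x_j)^2},\qquad g(z)=\sum_j\frac{w_j}{z-x_j}.$$
For each cell define $v_{n,k}\in\mathbb R^{2d}$ by its amplitude and node coordinates:
$$(\pi_av_{n,k})_j=\operatorname{Res}_{x_j}\frac{z^kg^{n-1}}{Q^2},\qquad (\pi_xv_{n,k})_j=\frac1n\operatorname{Res}_{x_j}z^kg^n .\tag{4.1}$$
We regard $m_0=\sum a_j$ as a linear functional on $\mathbb R^{2d}$, and denote its kernel by $H$. Fix small circles $\Gamma_j$ centered at $x_j$, which bound disjoint closed discs in $\{|z|\le2\}$.

**Lemma 4.1.**

1. *The vectors $v_{1,0},\dots,v_{1,2d-1}$ form a basis of $\mathbb R^{2d}$.*
2. *$v_{n,k}\in H$ for $k\le2d-2$, and $m_0(v_{1,2d-1})=1$.*
3. *$|v_{n,k}|\le C^n2^k$.*

*Proof.* For $k\le2d-1$ we have the partial fraction decomposition
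$$\frac{z^k}{Q^2}=\sum_j\left(\frac{(\pi_av_{1,k})_j}{z-x_j}+\frac{a_j(\pi_xv_{1,k})_j}{(z-x_j)^2}\right).\tag{4.2}$$
The left hand sides are linearly independent, which gives (1).

For $k\le 2d-2$ the function $z^kg^{n-1}Q^{-2}$ is $O(z^{-2})$ at infinity, so its residues add up to $0$. The residues of $z^{2d-1}Q^{-2}$ add up to $1$. This gives (2). For (3), write the residues as integrals over $\Gamma_j$. ∎

### 4.2. The exact solution

For a second signal $\tilde G$ we use the notation $\tilde R=\tilde P/\tilde Q$. The polynomial part of a rational function is denoted by $[\,\cdot\,]_+$.

**Lemma 4.2.** *Put $\beta=\tilde PQ-P\tilde Q=\sum_{k=0}^{2d-1}\beta_kz^k$ and $\alpha=1+[\beta g]_+$. Then*
$$\tilde Q=Q\,(\alpha-\beta g).\tag{4.3}$$
*If $Q\tilde Q=z^{2d}+q_1z^{2d-1}+\dots+q_{2d}$, then*
$$\beta_k=\tau h^k\Big(\xi_k+\sum_{i=1}^{2d-1-k}q_ih^i\xi_{k+i}\Big).\tag{4.4}$$

*Proof.* Since $P(x_j)=a_jQ'(x_j)$, the residue of $\beta g$ at $x_j$ is
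$$-P(x_j)\tilde Q(x_j)w_j=-\tilde Q(x_j)/Q'(x_j).$$
Hence $\tilde Q/Q+\beta g$ has no finite poles. It therefore equals its polynomial part, which is $\alpha$. This proves (4.3).

Next, $\beta=Q\tilde Q(\tilde R-R)$, and by (1.2)
$$\tilde R-R=z^{-2d}\Big(\sum_k\tau h^k\xi_kz^k+O(1/z)\Big),\qquad z\to\infty.$$
Multiplying out gives (4.4). ∎

In particular, two signals with the same first $2d$ moments coincide. The Prony mapping $(a,x)\mapsto(m_0,\dots,m_{2d-1})$ has an invertible Jacobian at $G$. So it has an analytic Lipschitz inverse near the moments of $G$ (see [2, Theorem 4.1]). Consequently each $\xi\in\Xi$ corresponds to exactly one signal $\tilde G=\tilde G(\xi)$, and
$$|\tilde G-G|\le C\tau.\tag{4.5}$$

Put $\xi(\zeta)=\sum_k\xi_k\zeta^k$, and define polynomials $B_{n,k}$ by
$$\xi(\zeta)^n=\sum_kB_{n,k}(\xi)\,\zeta^k .$$

**Theorem 4.3.** *Let $\tilde G\in\bar E$, let $\gamma=\beta/\alpha$, and let $c_{n,k}$ be the coefficient of $z^k$ in the Taylor series of $\gamma^n$ at the origin. Then*
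$$\tilde G-G=\sum_{n\ge1}\sum_{k\ge0}c_{n,k}\,v_{n,k}.\tag{4.6}$$
*The series converges absolutely, and*
$$|c_{n,k}|\le C^n\tau^nh^k,\qquad \big|c_{n,k}-\tau^nh^kB_{n,k}(\xi)\big|\le C^n\tau^nh^{k+1}.\tag{4.7}$$

*Proof.* By (4.5) the $q_i$ are bounded, so $\beta_k=\tau h^k(\xi_k+O(h))$. Since $g=O(1/z)$ at infinity, the coefficient of $z^k$ in $[\beta g]_+$ is a fixed linear combination of $\beta_{k+1},\dots,\beta_{2d-1}$. It is therefore $O(\tau h^{k+1})$. Hence, uniformly on the disc $|z|\le1/h$,
$$\alpha(z)=1+O(\tau h),\qquad \gamma(z)=\tau\big(\xi(hz)+O(h)\big).$$
On this disc $\alpha$ has no zeros, $|\gamma^n|\le(C\tau)^n$, and $|\gamma^n-\tau^n\xi(hz)^n|\le h(C\tau)^n$. Cauchy's inequalities give (4.7).

For small $h$ and $\tau$ the circles $\Gamma_j$ lie in this disc, and $|\gamma g|\le1/2$ on them. By (4.5), the only node of $\tilde G$ inside $\Gamma_j$ is $\tilde x_j$. By (4.3),
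$$\frac{\tilde Q}{Q}=\alpha\,(1-\gamma g),\qquad \tilde R-R=\frac{\beta}{Q\tilde Q}=\frac{\gamma}{Q^2(1-\gamma g)}.$$
Integration of the second identity over $\Gamma_j$ gives
$$\tilde a_j-a_j=\sum_{n\ge1}\operatorname{Res}_{x_j}\frac{\gamma^ng^{n-1}}{Q^2}.$$
For the nodes we use the first identity. The factor $\alpha$ has no zeros inside $\Gamma_j$ and contributes nothing. Integrating by parts,
$$\tilde x_j-x_j=\frac1{2\pi i}\oint_{\Gamma_j}z\,d\log\frac{\tilde Q}{Q}=-\frac1{2\pi i}\oint_{\Gamma_j}\log(1-\gamma g)\,dz=\sum_{n\ge1}\frac1n\operatorname{Res}_{x_j}\gamma^ng^n .$$
Substituting $\gamma^n=\sum_kc_{n,k}z^k$ in both formulas gives (4.6). Absolute convergence follows from (4.7) and Lemma 4.1(3). ∎

## 5. The geometry of the error set for an arbitrary cluster

### 5.1. Linear functionals

Choose $n_0\ge2d$ such that, for each $k\le2d-1$, every $v_{n,k}$ lies in the span of $v_{1,k},\dots,v_{n_0,k}$. Let $\mathcal I$ be the finite set of cells with $n\le n_0$ and $k\le2d-1$. For a linear functional $\ell$ put
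$$N(\ell)=\max_{(n,k)\in\mathcal I}\ \tau^nh^k|\ell(v_{n,k})| .$$

**Proposition 5.1.** *Uniformly in $\ell$ and in $\xi\in\Xi$,*
$$\ell(\tilde G-G)=\sum_{(n,k)\in\mathcal I}\tau^nh^k\,\ell(v_{n,k})\,B_{n,k}(\xi)+O\big((h+\tau)N(\ell)\big).\tag{5.1}$$
*Both $\operatorname{osc}_{\bar E}\ell$ and the standard deviation of $\ell(\tilde G)$ under random noise are $\asymp N(\ell)$.*

*Proof.* Apply $\ell$ to (4.6), and split the cells into three groups.

For the cells of $\mathcal I$, replacing $c_{n,k}$ by $\tau^nh^kB_{n,k}$ costs $O(hN(\ell))$, by (4.7).

For $k\le2d-1$ and $n>n_0$, expand $v_{n,k}$ in $v_{1,k},\dots,v_{n_0,k}$ with coefficients $O(|v_{n,k}|)$. This gives $|\ell(v_{n,k})|\le C^n\tau^{-n_0}h^{-k}N(\ell)$. These cells contribute at most
$$\sum_{n>n_0}C^n\tau^{n-n_0}N(\ell)=O(\tau N(\ell)).$$

For $k\ge2d$, expand $v_{n,k}$ in the basis of Lemma 4.1(1). This gives $|\ell(v_{n,k})|\le C^n2^k\tau^{-1}h^{1-2d}N(\ell)$. These cells contribute at most
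$$\sum_{n\ge1}\sum_{k\ge2d}C^n\tau^{n-1}2^kh^{k+1-2d}N(\ell)=O(hN(\ell)).$$
This proves (5.1).

For $(n,k)\in\mathcal I$ the polynomial $B_{n,k}$ is nonzero, since it contains $\xi_0^{n-1}\xi_k$. All its monomials have degree $n$ and index sum $k$. So these polynomials and the constant $1$ are linearly independent.

It follows that the oscillation and the standard deviation of $\sum p_{n,k}B_{n,k}$ on $\Xi$ are two fixed norms of the vector $(p_{n,k})$. Both are equivalent to $\max|p_{n,k}|$. For small $h$ and $\tau$ the remainder in (5.1) is absorbed. ∎

### 5.2. The widths

Let $\pi$ be the identity, $\pi_x$ or $\pi_a$, and let $D$ be the dimension of its range. List the cells of $\mathcal I$ by decreasing weight, breaking ties arbitrarily. Keep a cell if $\pi v_{n,k}$ is not in the span of the preceding vectors. This *greedy selection* produces a basis $e_1,\dots,e_D$, with weights $\omega_1\ge\dots\ge\omega_D$.

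**Theorem 5.2.** *For every $G$ and $i=1,\dots,D$ we have $\sigma_i(\pi\bar E)\asymp\omega_i$. Under random noise, the $i$-th largest eigenvalue of the covariance matrix of $\pi\tilde G$ is $\asymp\omega_i^2$. In particular, $\sigma_i(\pi\bar E)\le Cs_i$.*

*Proof.* Each discarded vector is a combination of selected vectors of at least the same weight. Only finitely many bases can be selected from $\mathcal I$, so the coefficients are bounded independently of $h$ and $\tau$. Hence
$$N(\ell\circ\pi)\asymp\max_i\omega_i|\ell(e_i)|.\tag{5.2}$$
For the same reason $|\ell|\asymp\max_i|\ell(e_i)|$. By Proposition 5.1, the min-max (1.1) is therefore comparable to the $i$-th singular value of $\operatorname{diag}(\omega_1,\dots,\omega_D)$, which is $\omega_i$.

By the Courant–Fischer theorem, the square roots of the covariance eigenvalues are given by (1.1) with the standard deviation in place of the oscillation. The same argument applies to them. ∎

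The first two widths have the same order for all signals.

**Corollary 5.3.** *For every $G$ the vectors $v_{1,0}$ and $v_{2,0}$ are independent, and*
$$\sigma_1(\bar E)\asymp\tau,\qquad\sigma_2(\bar E)\asymp\tau\max(h,\tau).$$

*Proof.* Suppose that $v_{2,0}=c\,v_{1,0}$. By (4.1), all residues of $(g-c)/Q^2$ and of $(g-c)^2$ vanish.

The first function then has a rational primitive with at most double poles at the nodes, which is $O(z^{1-2d})$ at infinity. This primitive is $p/Q^2$ with $\deg p\le1$. Thus
$$g-c=p'-2pQ'/Q .$$
The second condition says that the constant term of the Laurent series of $g-c$ at each $x_j$ vanishes. That is,
$$p'+2p(x_j)\rho_j=0,\qquad \rho_j=\sum_{i\ne j}\frac1{x_j-x_i}.$$
We have $\sum\rho_j=0$ and $\sum x_j\rho_j=\binom d2$, so summation over $j$ gives $d^2p'=0$. Since $\rho_1\ne0$, we get $p=0$. Then $g$ is constant, a contradiction.

The heaviest cell is $(1,0)$, and the next one is $(1,1)$ or $(2,0)$. In either case both are selected, and Theorem 5.2 applies. ∎

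By [2], $\bar E$ lies within $O(\tau h)$ of the Prony curve. The corollary shows that a straight line achieves this accuracy if and only if $\epsilon=O(h^{2d})$.

## 6. Generic clusters

### 6.1. Independence of the vectors $v_{n,k}$

A *diagram* is a finite set of cells which, together with $(n,k)$, contains all cells $(n',k')$ with $n'\le n$ and $k'\le k$. For a diagram $\lambda$, consider the matrix with rows $v_{n,k}$, $(n,k)\in\lambda$. We define a minor $D_\lambda$ of this matrix in three cases.

| Case | Size of $\lambda$ | Columns |
|---|---|---|
| full | $2d-1$ | $a_2,\dots,a_d,\ x_1,\dots,x_d$ |
| nodes | $d$ | $x_1,\dots,x_d$ |
| amplitudes | $d-1$ | $a_2,\dots,a_d$ |

**Definition 6.1.** A signal $G$ is *generic* if all of these finitely many minors are nonzero.

An increasing affine change of the nodes transforms the rows by an invertible triangular matrix and rescales the node columns. So genericity does not depend on the normalization of the nodes.

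**Theorem 6.2.** *Each $D_\lambda$ is a nonzero rational function of $(a,x)$. Thus the non-generic signals lie in an algebraic hypersurface.*

*Proof.* We use $(w,x)$ as parameters instead of $(a,x)$, and allow arbitrary real nodes. Rationality is clear from (4.1). We prove non-vanishing by induction on $d$, sending one node to infinity. For $d=1$ the minor is $w_1$ in the first two cases, and the empty determinant in the third.

*Step 1: adding a constant to $g$.* If $g$ is replaced by $g+W$ in (4.1), then $v_{n,k}$ is replaced by
$$\sum_{i=1}^n\binom{n-1}{i-1}W^{n-i}v_{i,k}.$$
For the node coordinates this uses $\frac1n\binom ni=\frac1i\binom{n-1}{i-1}$. Since $\lambda$ is a diagram, $D_\lambda$ does not change.

*Step 2: the degeneration.* Order the cells of $\lambda$ by $k$, and for equal $k$ by $n$. Remove the last two cells in the full case, and the last cell in the other two cases. The rest is a diagram $\lambda'$. By induction, choose $x_j$ and $w_j\neq0$, $j<d$, for which the minor $D_{\lambda'}$ with $d-1$ nodes is nonzero. Let $g_0$ and $Q_0$ be the corresponding functions. Put
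$$x_d=y,\qquad w_d=Wy,\qquad W=y^{1/(2d)},\qquad y\to+\infty .$$
By Step 1 we may compute $D_\lambda$ using
$$\hat g=g+W=g_0+\frac{Wz}{z-y}.$$

On fixed small circles around $x_1,\dots,x_{d-1}$ we have $\hat g\to g_0$ and $y^2Q^{-2}\to Q_0^{-2}$. Multiply the old amplitude columns by $y^2$. Then all the old columns converge to the columns of the system with $d-1$ nodes.

On the circle $z=y\zeta$, $|\zeta-1|=1/2$, we have
$$\hat g=W\Big(\frac{\zeta}{\zeta-1}+o(1)\Big),\qquad Q=y^d\zeta^{d-1}(\zeta-1)(1+o(1)).$$
Multiply the column $x_d$ by $y^{-1}$ and the column $a_d$ by $y^{2d-1}W$. Their entries in the row $(n,k)$ become $y^kW^n(X_{n,k}+o(1))$ and $y^kW^n(A_{n,k}+o(1))$, where
$$X_{n,k}=\frac1n\operatorname{Res}_{1}\frac{\zeta^{k+n}}{(\zeta-1)^n}=\frac1{n!}\prod_{i=2}^n(k+i),$$
$$A_{n,k}=\operatorname{Res}_{1}\frac{\zeta^{k+n+1-2d}}{(\zeta-1)^{n+1}}=\frac1{n!}\prod_{i=1}^n(k+i+1-2d).$$

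Every cell of $\lambda$ satisfies $n+k\le n(k+1)\le|\lambda|\le2d-1$. In particular $n<2d$, so the exponents of $y^kW^n=y^{k+n/(2d)}$ strictly increase along our ordering.

Expand the determinant along the new columns. The term belonging to the removed cells carries the strictly largest power of $y$. Its limiting coefficient is $\pm D_{\lambda'}$ times the minor formed by the numbers $X$, $A$ on the removed cells. It remains to show that this last minor is nonzero.

*Step 3: the minor on the removed cells.* We have $X_{n,k}>0$, and $A_{n,k}\ne0$ when $n+k\le2d-2$. This settles the node case and the amplitude case.

In the full case we must show that
$$r_{n,k}=\frac{A_{n,k}}{X_{n,k}}=(k+2-2d)\prod_{i=2}^n\frac{k+i+1-2d}{k+i}$$
takes different values on the two removed cells. Note that $r_{n,k}$ is nonzero of sign $(-1)^n$ if $n+k\le2d-2$, and vanishes if $n+k=2d-1$. Let $(n,k)$ be the last cell.

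If $n\ge2$, the other removed cell is $(n-1,k)$. Then $r_{n-1,k}\neq0$, while $r_{n,k}$ is zero or has the opposite sign.

If $n=1$, then $k\ge1$, and the other removed cell is $(p,k-1)$ for some $p$ with $pk+1\le2d-1$. Here $r_{1,k}=-(2d-2-k)\le0$. Also $p+k-1\le pk\le2d-2$, so for even $p$ we have $r_{p,k-1}>0$, and we are done.

For odd $p$ write
$$|r_{p,k-1}|=(2d-1-k)\prod_{i=2}^p\frac{2d-k-i}{k-1+i}.$$
It suffices to show that the product is at least $1$, since then $|r_{p,k-1}|>|r_{1,k}|$. For $p=1$ the product is empty. Let $p\ge3$. Then $k\ge2$, because $k=1$ would give $p=|\lambda|-1=2d-2$, which is even. The numerator and the denominator are products of $p-1$ consecutive integers, starting at $2d-k-p$ and at $k+1$ respectively. Finally,
$$2d-k-p\ \ge\ pk+2-k-p\ =\ (p-1)(k-1)+1\ \ge\ 2k-1\ \ge\ k+1 .$$
This completes the induction. ∎

### 6.2. The widths and the limit shape

**Theorem 6.3.** *For generic $G$:*

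1. *$\sigma_i(\bar E)\asymp s_i$ for $i\le2d-1$, and $\sigma_{2d}(\bar E)\asymp\epsilon$.*
2. *$\sigma_i(\pi_x\bar E)\asymp s_i$ for $i\le d$.*
3. *$\sigma_i(\pi_a\bar E)\asymp s_i$ for $i\le d-1$, and $\sigma_d(\pi_a\bar E)\asymp\epsilon$.*

*Under random noise, the eigenvalues of the three corresponding covariance matrices are of the order of the squares of these numbers.*

*Proof.* The weight strictly decreases in $n$ and in $k$. So the first $2d-1$ cells of the greedy list form a diagram, and their weights are $s_1,\dots,s_{2d-1}$. By genericity all of them are selected. They have $k\le2d-2$, so by Lemma 4.1(2) their vectors span $H$.

The last selected cell is the heaviest one whose vector is not in $H$. By the same lemma this is $(1,2d-1)$, of weight $\tau h^{2d-1}=\epsilon$. Theorem 5.2 gives (1).

Statement (3) is proved in the same way, with $\pi_aH$ in place of $H$. In (2) the first $d$ cells already give a basis. ∎

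In the original coordinates, the widths in (2) are multiplied by $h$.

**Theorem 6.4.** *Let $G$ be generic, and let $\tau=h^\theta$ with $\theta>0$ irrational. Let $\lambda$ consist of the $2d-1$ cells with the smallest values of $n\theta+k$, and put $\lambda^+=\lambda\cup\{(1,2d-1)\}$. As $h\to0$, the coordinates of $\tilde G(\xi)-G$ in the basis*
$$\tau^nh^kv_{n,k},\qquad (n,k)\in\lambda^+,$$
*converge to $B_{n,k}(\xi)$, uniformly on $\Xi$. Thus the rescaled error set, and the distribution of the rescaled error under random noise, have limits independent of $G$.*

*Proof.* The coordinate belonging to $(1,2d-1)$ is $m_0/\epsilon$. Its value on $\tilde G-G$ is exactly $\xi_{2d-1}$.

Let $\ell$ be the coordinate belonging to a cell $(n,k)\in\lambda$. In (5.1) this cell has coefficient $1$, and the other cells of $\lambda^+$ have coefficient $0$. Any remaining cell $(n',k')$ has coefficient $O(h^{(n'-n)\theta+k'-k})$. The exponent is positive, by the choice of $\lambda$ and the irrationality of $\theta$. So $N(\ell)=1$ for small $h$, and (5.1) gives the claim. ∎

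For instance, if $\theta(2d-2)<1$, then $\lambda$ consists of the cells $(n,0)$, $n\le 2d-1$. In the corresponding coordinates the limit is an arc of the moment curve $(\xi_0,\xi_0^2,\dots,\xi_0^{2d-1})$.

**Remark 6.5.** Genericity cannot be omitted. Let $G=\frac12\delta(x+1)+\frac12\delta(x-1)$, so that $g=z/(z^2-1)$. In the coordinates $\big(a_2,\frac{x_2+x_1}2,\frac{x_2-x_1}2\big)$ on $H$,
$$v_{1,0}=(-\tfrac14,\tfrac12,0),\qquad v_{1,1}=(0,0,\tfrac12),\qquad v_{2,0}=(0,0,\tfrac18),$$
$$v_{1,2}=(\tfrac14,\tfrac12,0),\qquad v_{3,0}=(\tfrac1{32},0,0).$$
Theorem 5.2 gives $\sigma_3(\bar E)\asymp\tau\max(h,\tau)^2$. For $\tau=h$ this is $h^3$, while $s_3=h^2$.

### 6.3. Proof of Theorem 3.1

Differentiate $\tilde R-R=\beta/(Q\tilde Q)$ at $\xi=0$ and compare with (4.2). We get $L\xi=\sum_k\beta^0_kv_{1,k}$, where $\beta_k^0$ is given by (4.4) with $\tilde Q=Q$. Thus $\beta_k^0=\tau h^k(\xi_k+O(h))$, and
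$$\max_{L\Xi}|\ell|\asymp N_1(\ell):=\max_{k\le2d-1}\tau h^k|\ell(v_{1,k})| .$$
The set $L\Xi$ is convex and symmetric, and $G\in\bar E$. So Proposition 5.1 gives $\Lambda\asymp\max_{\ell\ne0}N(\ell)/N_1(\ell)$. Write $v_{n,k}=\sum_{i=0}^{2d-1}b^i_{n,k}v_{1,i}$. Since the values $\ell(v_{1,i})$ can be chosen freely,
$$\Lambda\asymp\max\big\{\tau^{n-1}h^{k-i}:\ (n,k)\in\mathcal I,\ b^i_{n,k}\ne0\big\}.$$

The cells with $n=1$ contribute $1$. By Lemma 4.1(2), $b_{n,k}^{2d-1}=0$ unless $k=2d-1$. So the cells with $n\ge2$ contribute at most $\tau h^{-(2d-2)}=\epsilon h^{-(4d-3)}$. For generic $G$ this value is attained. Indeed, independence for the diagram $\{(1,0),\dots,(1,2d-3),(2,0)\}$ means that $b_{2,0}^{2d-2}\ne0$.

For the nodes, use the basis $\pi_xv_{1,i}=(w_jx_j^i)_j$, $i\le d-1$. The same argument bounds $\Lambda_x$ by a constant times $\max(1,\tau h^{-(d-1)})$. For generic $G$ this order is attained, by independence for the diagram $\{(1,0),\dots,(1,d-2),(2,0)\}$.

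For the last assertion, let $\ell$ be the coefficient of $v_{1,2d-2}$ in the basis $\{v_{1,i}\}$. Under the stated assumptions $\tau h^{2d-2}=o(\tau^2)$, so (5.1) gives
$$\tau^{-2}\ell(\tilde G-G)\to b^{2d-2}_{2,0}\,\xi_0^2$$
uniformly on $\Xi$. On $t\,L\Xi$, however, $|\ell|\le Ct\,\tau h^{2d-2}=o(\tau^2)$. Hence $\tilde G-G\in t\,L\Xi$ forces $\xi_0=o(1)$. The probability of this event tends to zero. ∎

## Appendix A. Proof of Corollary 2.1

We use bases of divided differences, as in [3, 6]. Put $d=\sum d_s$. Let $\tilde F$ have $d_s$ nodes in each $I_s$, and write $\nu=\tilde F-F=\sum_s\nu_s$. Each $\nu_s$ is supported on at most $2d_s$ points of $I_s$, so
$$\nu_s=\sum_{i=1}^{2d_s}u_{s,i}\,[y_{s,1},\dots,y_{s,i}]$$
for some $y_{s,i}\in I_s$. The brackets denote divided difference functionals.

Now let $y$ be any point of the compact set $\prod_sI_s^{2d_s}$, with repetitions allowed. By Hermite interpolation, these $2d$ functionals are independent on polynomials of degree less than $2d$. Those with a given $s$ are independent on polynomials of degree less than $2d_s$. If the Fourier transform $\hat\nu$ vanishes on $[-1,1]$, then all moments of $\nu$ vanish. Consequently both
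$$\max_{|t|\le1}|\hat\nu(t)|\qquad\text{and}\qquad\max_s\ \max_{l<2d_s}|m_l(\nu_s)|$$
are norms of the vector $(u_{s,i})$. They depend continuously on $y$, so they are equivalent uniformly in $y$.

By (4.5), for small $h_s$ the signals in $E_{\epsilon/C}(F_s)$ have their nodes in $I_s$. Hence
$$\prod_sE_{\epsilon/C}(F_s)\ \subset\ \mathcal E\ \subset\ \prod_sE_{C\epsilon}(F_s).$$
Multiplying $\epsilon$ by a constant changes each $N(\ell)$ by a bounded factor. The oscillation of a functional on a product is the sum of its oscillations on the factors. So on the normalized set $\mathcal E$ the oscillation is comparable to the right hand side of (5.2), taken over the union of the greedy bases of all the clusters. The min-max formula (1.1) completes the proof. ∎
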